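# Cascades of first-order transitions in a spin model with two scale interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising spins with a uniform dense ferromagnetic coupling $B$ and unit anti-ferromagnetic couplings on an Erdős–Rényi graph of mean connectivity $C$. Poissonian connectivity has been thought to favor continuous transitions in this composite model. We prove that at low temperature the model has arbitrarily many discontinuous ones. For every $C>0$, first-order transitions are dense in $B$ at zero temperature, and each fixed interval of $B$ contains at least a constant times $\log^2(1/T)$ of them at small temperature $T$. If $C<1$, or if $B$ exceeds a finite threshold depending on $C$, the ground state magnetization changes only by jumps. In that regime the number of jumps of size at least $\delta$ in a compact interval has exact order $\log^2(1/\delta)$. Finally, at every temperature below an absolute constant, the number of transitions is at least of order $\sqrt{C/\log C}$ for large $C$. No replica assumption is made.

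## I. Introduction

Mean-field spin models are usually either dense, with many weak couplings per spin, or sparse, with a few strong ones. Composite models contain both. The simplest competitive example, the F-AF model, is a Curie–Weiss ferromagnet in which a sparse random set of links is anti-ferromagnetic. Hase and Mendes introduced it to describe an attack on a network, and computed the boundary of its paramagnetic phase [1].

Raymond and Saad studied a wider family of composite models and found the order of the transition to depend on the sparse graph [2]. With Poissonian connectivity the paramagnet gives way continuously, whereas with regular connectivity they found evidence of a discontinuity. They proposed that the inhomogeneity of the Poissonian graph is what allows the model to pass continuously between its phases.

This raises a question about the rest of the phase diagram. Does inhomogeneity remove first-order transitions, and if it does not, how many does the Poissonian model have? We count transitions by varying the dense coupling $B$ at fixed temperature, and prove three results.

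1. For every connectivity $C>0$, the transitions are dense at $T=0$. At small $T>0$, each fixed interval of $B$ contains at least a constant times $\log^2(1/T)$ of them (Theorem 1).
2. Above a finite threshold $B_0(C)$, which vanishes for $C<1$, the ground state magnetization increases only by jumps. In a compact interval above the threshold, the number of jumps of size at least $\delta$ has exact order $\log^2(1/\delta)$, provided $T$ is at most a small multiple of $\delta^2$ (Theorem 2).
3. There is a temperature $T_0>0$, independent of $C$, below which the model has at least $\frac12\sqrt{C/\log C}-1$ transitions for all large $C$ (Theorem 3).

The first result has an arithmetic origin. The dense couplings act as a molecular field, and we show that at zero temperature this field is never a rational multiple of the sparse coupling. The third result is driven by spins of high connectivity. It shows that the transitions multiply at fixed temperature even as the relative fluctuations of the connectivity tend to zero.

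Two ingredients have precedents. First, an infinite-range ferromagnetic coupling turns a steep magnetization step into a first-order transition, as in the Nagle–Kardar chain [3]. Annealed random bonds give that chain up to three tricritical points [4], and an infinite series of first-order transitions has been reported in a layered mean-field magnet [5]. Second, degenerate clusters produce magnetization steps at rational external fields in random chains [6] and in diluted lattice anti-ferromagnets [7]. We know of no earlier result on the density or the number of transitions in a composite model. The hierarchical free energy formula recently proved for diluted spin glasses [8] is not used here. Theorem 1 holds whatever the state of the giant component may be.

Section II defines the ensemble and Section III introduces the molecular field. Section IV shows which fields are forbidden at low temperature, and Section V counts the resulting transitions. Section VI treats large connectivity. A summary follows, and two calculations are given in appendices.

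## II. Composite ensemble

Let $G$ be a random graph on $N$ vertices, with each edge present independently with probability $C/N$. For $S\in\{\pm1\}^N$, $M=\sum_iS_i$ and $B>0$, the Hamiltonian is

$$\mathcal H(S)=-\frac{B}{2N}M^2+\sum_{\langle ij\rangle\in G}S_iS_j. \tag{1}$$

Up to a constant, this is the F-AF model of [2] with unit sparse coupling. Starting from the aligned state, reversing a set $A$ of $xN$ spins costs an energy

$$2\,[\,Bx(1-x)N-\mathrm{cut}(A)\,], \tag{2}$$

where $\mathrm{cut}(A)$ is the number of edges leaving $A$.

Write $\beta=1/T$. The pressures of the composite model, and of its sparse sub-structure in a field, are

$$P_T(B)=\lim_{N\to\infty}\frac TN\,\mathbb E\log\sum_Se^{-\beta\mathcal H(S)},$$

$$\Phi_T(h)=\lim_{N\to\infty}\frac TN\,\mathbb E\log\sum_Se^{\beta(hM-\sum_{\langle ij\rangle\in G}S_iS_j)}.$$

At $T=0$ the sums are replaced by maxima in the usual way. The second limit exists at every temperature and field [9], and Lemma 1 below gives the first. The function $\Phi_T$ is even, convex and 1-Lipschitz, and

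$$\Phi_0\le\Phi_T\le\Phi_0+\varepsilon,\qquad \varepsilon=T\log2. \tag{3}$$

Throughout, $X$ is a Poisson variable of mean $C$ and $\pi_k=\mathbb P(X=k)$. We use the standard fact that the neighborhood of a given vertex of $G$ converges in law to the Galton–Watson tree with offspring $X$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

## III. Molecular field method

**Lemma 1.** For $T\ge0$ and $B>0$,

$$P_T(B)=\max_{h\ge0}\Big[\Phi_T(h)-\frac{h^2}{2B}\Big]. \tag{4}$$

Let $h_-(B)\le h_+(B)$ be the smallest and largest maximizers, and put $m_\pm=h_\pm/B\in[0,1]$.

(i) The left and right derivatives of $P_T$ are $m_-^2/2$ and $m_+^2/2$. For $B<B'$,

$$m_+(B)\le m_-(B'),\qquad h_-(B')-h_+(B)\ge m_+(B)\,(B'-B). \tag{5}$$

(ii) If $h_+(B)<r<h_-(B')$, then $h_-(b)\le r\le h_+(b)$ for some $b\in(B,B')$.

(iii) At a maximizer $h$, the derivative $\Phi_T'(h)$ exists and equals $h/B$. Moreover, for all $\eta>0$,

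$$\Phi_T(h+\eta)+\Phi_T(h-\eta)-2\Phi_T(h)\le\eta^2/B. \tag{6}$$

*Proof.* We have $BM^2/2N=\max_{|h|\le B}(hM-Nh^2/2B)$. Restricting $h$ to a finite grid of mesh $\eta$ changes this by at most $N\eta^2/2B$. At each grid point the sparse pressure per spin has variance $O(1/N)$, by the Efron–Stein inequality. Letting $N\to\infty$ and then $\eta\to0$ gives (4). Maximizers are at most $B$ because $\Phi_T$ is 1-Lipschitz.

The envelope theorem gives the derivatives in (i). Convexity of $P_T$ in $B$ then gives (5).

For (ii), take $b=\sup\{b':h_-(b')\le r\}$. Limits of maximizers are maximizers, so approaching $b$ from either side gives $h_-(b)\le r\le h_+(b)$. This also excludes $b=B$ and $b=B'$.

By evenness, a maximizer in (4) is a maximizer over $\mathbb R$, which gives (6). A convex function satisfying (6) is differentiable at $h$, and the first-order condition gives its derivative. ∎

At finite $N$, the derivative of the pressure in $B$ is $\frac12\mathbb E\langle(M/N)^2\rangle$. Thus $m_\pm$ are the one-sided limits of the spontaneous magnetization. A **first-order transition** is a value of $B$ at which

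$$\Delta(B)=m_+(B)-m_-(B)>0.$$

Let $\mathcal N_T(I,\delta)$ be the number of $B\in I$ with $\Delta(B)\ge\delta$.

The next lemma converts forbidden fields into transitions. A *gap* of a finite set of reals is an open interval between consecutive points.

**Lemma 2.** Let $\mathcal F\subset\mathbb R$ be finite and let $I$ be an open interval. Suppose that for every $B\in I$ we have $m_-(B)\ge m_0>0$, and all maximizers lie in gaps of $\mathcal F$. Let $n$ be the number of $B\in I$ for which $(h_-(B),h_+(B))$ meets $\mathcal F$. Then $m_0|I|$ is at most the total length of the $n+1$ longest gaps.

*Proof.* By (5), the intervals $[h_-(B),h_+(B)]$ are disjoint, so $n$ is finite. The $n$ transitions divide $I$ into $n+1$ open pieces. By Lemma 1(ii), all maximizers on one piece lie in a single gap, and different pieces use different gaps. By (5), each such gap is at least $m_0$ times as long as its piece. ∎

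## IV. Exact low temperature formulation

### A. Degenerate trees

For a finite tree $\tau$, let $E_\tau(h)=\max_S(hM-\sum_{\langle ij\rangle\in\tau}S_iS_j)$. Appendix A proves the following.

**Lemma 3.** Let $R\ge1$ be an integer and let $r=p/q\in[0,R]$ be in lowest terms. There is a tree $\tau$ with at most $19(R+1)q$ vertices and degrees at most $R+4$ for which $E_\tau(h)-|h-r|$ is convex.

Suppose this tree has $k$ vertices. The expected number per vertex of components of $G$ isomorphic to it tends to

$$\rho_\tau=\frac{C^{k-1}e^{-Ck}}{|\mathrm{Aut}\,\tau|}\ge\frac{C^{k-1}e^{-Ck}}{k(R+4)^k}.$$

All other components contribute a convex function of $h$ to $\Phi_0$. Hence there is $K_1=K_1(C,R)$ such that

$$\Phi_0(h)-e^{-K_1q}\,|h-p/q|\quad\text{is convex for every }p/q\in[0,R]. \tag{7}$$

Isolated vertices show in the same way that $\Phi_0(h)-e^{-C}|h|$ is convex.

### B. Forbidden fields

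**Lemma 4.** Suppose that $w>0$, that $\Phi_0(h)-w|h-r|$ is convex, and that $\varepsilon\le Bw^2/4$. Then every maximizer $h$ of (4) satisfies $|h-r|\ge Bw/4$.

*Proof.* By (3), the left side of (6) is at least $2w(\eta-|h-r|)-2\varepsilon$. Taking $\eta=Bw$ gives $2w|h-r|\ge Bw^2-2\varepsilon\ge Bw^2/2$. ∎

At $T=0$, therefore, the molecular field is irrational for every $B>0$. The case $r=0$ gives

$$m_-(B)\ge e^{-C}/4\qquad\text{whenever }\varepsilon\le Be^{-2C}/4. \tag{8}$$

## V. Structure of the transitions

In this section $I=[B_1,B_2]$ with $0<B_1<B_2$, and $R=\lceil B_2\rceil+1$. Constants may depend on $C$ and $I$. Let $\mathcal F_Q$ be the set of fractions in $[0,R]$ with denominator at most $Q$.

### A. Arbitrary connectivity

**Theorem 1.** For every $C>0$ and every such $I$, there are $\kappa,\delta_0>0$ for which

$$\mathcal N_T(I,\delta)\ge\kappa\log^2(1/\delta)\qquad\text{whenever }0<\delta\le\delta_0,\quad0\le T\le\kappa\delta^2.$$

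In particular, first-order transitions are dense in $(0,\infty)$ at $T=0$. For all small $T>0$, the interval $I$ contains at least a positive constant times $\log^2(1/T)$ of them.

*Proof.* Put $Q=\lfloor K_1^{-1}\log(1/2\delta)\rfloor$, and take $\delta_0$ and $\kappa$ small. By (7), Lemma 4 applies with $w=2\delta$ to every $r\in\mathcal F_Q$ and $B\in I$. So no maximizer belongs to $\mathcal F_Q$, and any jump of the field across a point of $\mathcal F_Q$ has $\Delta\ge\delta$. Let $n$ be the number of such jumps in the interior of $I$. By (8), Lemma 2 applies with $m_0=e^{-C}/4$.

Consecutive fractions of $\mathcal F_Q$, with denominators $q\le q'$, are at distance $1/qq'$ and satisfy $q+q'>Q$ [10]. Their gap therefore has length at most $2/(qQ)$. There are at most $2Rq$ fractions of denominator $q$, each adjacent to at most two gaps. Hence the gaps whose smaller denominator is $q$ have total length at most $8R/Q$.

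Separate the gaps with $q\le L$ from the others. Lemma 2 gives, for any integer $L\ge1$,

$$m_0|I|\le\frac{8RL}{Q}+\frac{2(n+1)}{LQ}.$$

The choice $L=\lceil\sqrt{n+1}\rceil$ yields

$$n+1\ge\Big(\frac{m_0|I|\,Q}{16R+2}\Big)^2,$$

which proves the bound. For the last two statements, take $T=0$ and $\delta=\sqrt{T/\kappa}$ respectively. ∎

The contrast with regular connectivity is sharp. If $G$ is $C$-regular and $B>2C$, then (2) is positive for $0<x\le1/2$. The ground state is then aligned, and there is no zero temperature transition in that range.

### B. The matching upper bound

Let $D$ be the least integer $D\ge0$ with $\mathbb E[X\mathbf 1_{X\ge D}]<1$. Define

$$B_0(C)=\inf\{B>0:\ h_-(B)>D\text{ at }T=0\}.$$

By (8), $B_0\le4De^C$. In particular $B_0=0$ when $C<1$, since then $D=0$.

**Theorem 2.** Let $C>0$.

(a) At $T=0$, for $B_0<B<B'$,

$$m_-(B')-m_+(B)=\sum_{B<b<B'}\Delta(b)>0.$$

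(b) If $B_1>B_0$, there are $\kappa,K,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0\le T\le\kappa\delta^2$,

$$\kappa\log^2(1/\delta)\le\mathcal N_T(I,\delta)\le K\log^2(1/\delta).$$

*Proof.* For $h>D$, each vertex of degree at most $D$ has spin $+1$ in every ground state of the sparse model. Fix these spins. The remaining vertices form connected clusters, which are optimized independently.

A cluster of $k$ vertices contributes a maximum of affine functions of $h$, with integer intercepts and integer slopes in $[-k,k]$. Its contribution is $k$-Lipschitz, and its breakpoints have denominators at most $2k$.

Let $t_Q$ be the limiting fraction of vertices in clusters of size greater than $Q/2$. In the limiting tree, a vertex belonging to a cluster has at least $D$ children. The cluster of the root is therefore contained in a Galton–Watson tree with offspring $X\mathbf 1_{X\ge D}$. This tree is subcritical and its offspring law has exponential moments, so $t_Q\le Ke^{-\kappa Q}$.

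The smaller clusters contribute affine functions on each gap of $\mathcal F_Q$. Consequently,

$$\text{on the part of any gap of }\mathcal F_Q\text{ above }D,\text{ the slope of }\Phi_0\text{ varies by at most }2t_Q. \tag{9}$$

(a) Take $I=[B,B']$ and consider the measure $\mu=\Phi_0''$. There are at most $KQ^2$ gaps, so $\mu((D,R)\setminus\mathcal F_Q)\le KQ^2t_Q\to0$. Thus $\mu$ is carried by the rationals in $(D,R)$.

By Lemma 1(iii),

$$m_-(B')-m_+(B)=\mu\big((h_+(B),h_-(B'))\big).$$

By Lemmas 1(ii) and 4, each rational in this interval lies in some $(h_-(b),h_+(b))$ with $B<b<B'$. These intervals are disjoint and have $\mu$-mass $\Delta(b)$. This proves the identity, and positivity follows from Theorem 1.

(b) The lower bound is Theorem 1. For the upper bound, note that as $T\to0$ the maximizers at $B_1$ accumulate only at zero temperature maximizers, by (3). For small $T$, all maximizers on $I$ therefore exceed $D$.

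Choose $Q\le K\log(1/\delta)$ with $t_Q\le\delta/16$, and take $\kappa$ small enough that $\varepsilon\le B_1\delta^2/32$. Suppose that a transition with $\Delta\ge\delta$ has $[h_-,h_+]$ disjoint from $\mathcal F_Q$. Let $\bar h$ be the midpoint of this interval, whose length is $B\Delta$. Maximality of both endpoints, together with (3) and (9), gives

$$\frac{B\Delta^2}{4}\le\Phi_T(h_+)+\Phi_T(h_-)-2\Phi_T(\bar h)\le t_QB\Delta+2\varepsilon\le\frac{B\Delta^2}{8},$$

which is impossible. Every such transition therefore contains a point of $\mathcal F_Q$. The intervals $[h_-,h_+]$ are disjoint, so there are at most $|\mathcal F_Q|\le KQ^2$ of them. ∎

### C. Other composite ensembles

The proofs of Theorems 1 and 2(b) use the temperature only through (3). Adding centered dense Gaussian couplings of variance $J^2/N$, as in [2], preserves (3) with $\varepsilon=T\log2+J\sqrt{\log2}$. Both bounds then hold with $T+J$ in place of $T$.

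Theorem 1 also holds for sparse $\pm1$ couplings with any probability $p>0$ of an anti-ferromagnetic sign. The only change is an extra factor $p^{k-1}$ in $\rho_\tau$. In both extensions, the pressure is taken along any sequence of sizes for which it converges.

## VI. Large connectivity at fixed temperature

The trees of Section IV are exponentially rare when $C$ is large. A second mechanism then operates at temperatures that do not decrease with $C$. Put $\omega=\sqrt{C/\log C}$.

**Theorem 3.** There are absolute constants $T_0,C_0>0$ such that, for $C\ge C_0$ and $0<T\le T_0$, the model has at least $\omega/2-1$ first-order transitions. They lie in an interval of length $\omega$ located at $B=C+(1+o(1))\sqrt{C\log C}$.

We show that the molecular field cannot take integer values in a suitable window.

Fix a small $a>0$, and let $T\le1$. Here and in Appendix B, the constants $K$ and $\kappa$ are absolute, and $C$ is sufficiently large depending on $a$.

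Let $d_*$ be the least integer above $C$ with $C\pi_{d_*}\le a$. Stirling's formula gives $d_*-C=(1+o(1))C/\omega$. The ratio $\pi_{k+1}/\pi_k=C/(k+1)$ decreases in $k$, and equals $e^{-(1+o(1))/\omega}$ when $|k-d_*|\le2\omega$. For such $k$ it follows that

$$\frac{\kappa a}{C}\le\pi_k\le\frac{Ka}{C},\qquad\mathbb P(X\ge k)\le\frac{Ka\omega}{C},\qquad\mathbb E(X-k)_+\le\frac{Ka\omega^2}{C}. \tag{10}$$

Set $I=(d_*,d_*+\omega)$ and $W=(d_*-\omega,d_*+\omega)$. Appendix B proves the following.

**Lemma 5.** For $B\in I$, we have $m_-(B)\ge1-Ka\omega/C$.

For small $a$, every maximizer with $B\in I$ therefore lies in $W$ and has $m\ge1/2$.

### A. The replica symmetric recursion

On a tree, a child with cavity field $x$ contributes $-u(x)$ to the field of its parent, where

$$u(x)=\frac1{2\beta}\log\frac{\cosh\beta(x+1)}{\cosh\beta(x-1)}.$$

The function $u$ is odd and increasing, with limits $\pm1$. We have $u'\le1$ everywhere and $u'(x)\le e^{-2\beta(|x|-1)}$ for $|x|\ge1$. Integrating the latter bound and using $\beta\ge1$ gives

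$$u'(x)\le e^{2-2|x|},\qquad1-e^{-2\beta(1-|u(x)|)}\le e^{2-2|x|},\qquad u(2)\ge\tfrac12. \tag{11}$$

For a law $\nu$ on $[-1,1]$, let $U_\nu$ be the sum of $X$ independent samples from $\nu$. Let $\Gamma_h\nu$ be the law of $u(h-U_\nu)$.

Let $\mathcal M$ be the set of laws with $\nu([\frac12,1])\ge\frac12$. It is convex, and complete in the Wasserstein distance $W_1$. Since $U_\nu\le X$, (10) and (11) show that for $h\in W$ the map $\Gamma_h$ sends every law into $\mathcal M$.

**Lemma 6.** For $\nu\in\mathcal M$ and $|y-d_*|\le2\omega$,

$$\mathbb E\,e^{-2|y-U_\nu|}\le Ka/C.$$

*Proof.* Put $\gamma=\log(d_*/C)\le2/\omega\le1$, and tilt the law of $U_\nu$ by $e^{\gamma U_\nu}$. Since $\mathbb Ee^{\gamma U_\nu}\le e^{d_*-C}$,

$$\mathbb E\,e^{-2|y-U_\nu|}\le e^{-\gamma y+d_*-C}\;\widetilde{\mathbb E}\,e^{-|y-U_\nu|}.$$

By Stirling's formula, the prefactor is at most $Ke^{-\gamma d_*+d_*-C}\le K\sqrt C\,\pi_{d_*}$.

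The tilted variable is compound Poisson, with jump intensity at least $C/2$ on $[\frac12,1]$. Its characteristic function therefore satisfies $|\varphi(t)|\le e^{-Ct^2/20}$ for $|t|\le1$. Esseen's inequality [11] bounds the probability of any unit interval by $K\int_{-1}^1|\varphi(t)|\,dt\le K/\sqrt C$. Summing over unit intervals gives $\widetilde{\mathbb E}e^{-|y-U_\nu|}\le K/\sqrt C$. ∎

Suppose now that $|F'(x)|\le\Lambda e^{-2|x|}$. For $\nu,\nu'\in\mathcal M$ and $h,h'\in W$, we claim that

$$|\mathbb EF(h-U_\nu)-\mathbb EF(h'-U_{\nu'})|\le K\Lambda a\,\big(W_1(\nu,\nu')+|h-h'|/C\big). \tag{12}$$

The dependence on $h$ follows directly from Lemma 6. For the dependence on $\nu$, put $\nu_s=(1-s)\nu+s\nu'$. Let $(v,v')$ be an optimal coupling of $\nu$ and $\nu'$, independent of $U_{\nu_s}$. Then

$$\frac d{ds}\mathbb EF(h-U_{\nu_s})=C\,\mathbb E\big[F(h-U_{\nu_s}-v')-F(h-U_{\nu_s}-v)\big].$$

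By Lemma 6, the absolute value of this is at most $C\Lambda(Ka/C)\,\mathbb E|v-v'|$, which proves (12).

Apply (12) to $F=f\circ u$, where $f$ is any 1-Lipschitz function. For small $a$, it shows that $\Gamma_h$ contracts $W_1$ on $\mathcal M$ by a factor of at most $1/2$. Its unique fixed point $\nu_h$ satisfies

$$W_1(\nu_h,\nu_{h'})\le Ka|h-h'|/C. \tag{13}$$

The standard comparison of extremal boundary conditions (see, for example, [12]) shows that this solution is exact. Pin the spins at depth $\ell$ of a tree. The root magnetization is monotone in these spins, in the same direction for all of them, so it lies between its values for the two constant boundary conditions.

On the Poisson tree, those two values have expectations $\mathbb E\tanh\beta(h-U_\nu)$ with $\nu=\Gamma_h^{\ell-1}\delta_{\pm1}$. Both laws converge to $\nu_h$ as $\ell\to\infty$. The Markov property and local convergence identify the limiting magnetization on $G$. Integrating in $h$ gives

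$$\Phi_T'(h)=\mathbb E\tanh\beta(h-U_{\nu_h}),\qquad h\in W. \tag{14}$$

### B. Instability at integer fields

Let $d\in W$ be an integer, and write $\nu=\nu_d$ and $U=U_\nu$. Apply (12) with $F(x)=\tanh\beta x$ and $\Lambda=4\beta$. Together with (13) and (14), this gives

$$\liminf_{\eta\downarrow0}\frac{\Phi_T'(d+\eta)-\Phi_T'(d)}{\eta}\ge\beta\,\mathbb E\,\mathrm{sech}^2\beta(d-U)-\frac{K\beta a^2}{C}. \tag{15}$$

To bound the first term, define

$$\lambda_+=C\int_{[0,1]}e^{-2\beta(1-|v|)}\,d\nu,\qquad\lambda_-=C\int_{[-1,0)}e^{-2\beta(1-|v|)}\,d\nu.$$

Put $\theta=C-\lambda_+-\lambda_-$. The fixed point equation, (11) and Lemma 6 give $0\le\theta\le Ka$. By (10), we also have $\lambda_-\le C\,\mathbb P(X>d)\le Ka\omega$.

Suppose that the nonnegative terms $v_j$ of $U$ outnumber the negative terms by exactly $d$. Then $|d-U|\le\sum_j(1-|v_j|)$. Since $\mathrm{sech}^2x\ge e^{-2|x|}$,

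$$\mathbb E\,\mathrm{sech}^2\beta(d-U)\ge e^{-C}\sum_{k\ge0}\frac{\lambda_+^{d+k}\lambda_-^k}{(d+k)!\,k!}=\pi_d\,e^{\lambda_-}\Big(\frac{\lambda_+}{C}\Big)^d\,\mathbb E\prod_{j=1}^Y\frac{\lambda_+}{d+j},$$

where $Y$ is Poisson with mean $\lambda_-$.

Write $s=C-\lambda_+=\lambda_-+\theta\le Ka\omega$. Using $(d-C)/C\le2/\omega$ and $\omega^2\le C$, we obtain

$$\lambda_-+d\log(\lambda_+/C)\ge-\theta-\frac{2s}{\omega}-\frac{2s^2}{C}\ge-Ka.$$

Also $\log(\lambda_+/d)\ge-K/\omega$, so Jensen's inequality gives

$$\log\mathbb E\prod_{j=1}^Y\frac{\lambda_+}{d+j}\ge\lambda_-\log\frac{\lambda_+}{d}-\frac{\lambda_-^2+2\lambda_-}{2d}\ge-Ka.$$

Thus $\mathbb E\,\mathrm{sech}^2\beta(d-U)\ge e^{-Ka}\pi_d\ge\kappa a/C$.

*Proof of Theorem 3.* Fix $a$ small enough for the preceding estimates to hold, and for the right side of (15) to be at least $\kappa\beta a/C$. Choose $T_0=\min(1,\kappa a/2)$.

For $T\le T_0$ and $B\in I$, the left side of (15) is then at least $2/C>1/B$. If $d$ were a maximizer, the function $\Phi_T(h)-h^2/2B$ would have zero derivative at $d$ and positive derivative just to its right. This is impossible, so no integer in $W$ is a maximizer.

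By Lemma 5, we may apply Lemma 2 with $m_0=1/2$ and with $\mathcal F$ a set of consecutive integers spanning $W$. All gaps have length one, so $n+1\ge\omega/2$. ∎

## VII. Summary

Poissonian connectivity does not make the F-AF model continuous. At zero temperature the molecular field avoids every rational value, and first-order transitions are dense. Counting the fractions that remain forbidden at small positive temperature gives a $\log^2$ lower bound. At large connectivity, the integers in a window of fields remain forbidden up to a temperature independent of $C$. These transitions occur inside the magnetized region, so they are compatible with the continuous paramagnetic boundary found in [1,2].

The upper bound is more limited than the lower bound. It requires $B>B_0(C)$, and at positive temperature it counts only jumps of size at least a constant times $\sqrt T$. We have not determined whether the giant component can produce more than order $\log^2(1/\delta)$ jumps of size at least $\delta$ below $B_0(C)$. No attempt has been made to optimize the constants.

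## Appendix A: Construction of the trees

We prove Lemma 3. Since $E_\tau$ is convex, it suffices to make its slope jump by at least 2 at $r$.

For integer $r$, use a star with $r$ leaves. Then $E_\tau=|h|$ for $r=0$, and $E_\tau=\max(1,2h-1)$ near $h=1$ for $r=1$. For $r\ge2$, we have $E_\tau=rh+|h-r|$ near $h=r$.

For a rooted tree, let $E^\pm(h)$ be the maxima with the root spin fixed to $\pm1$, and put $x=(E^+-E^-)/2$. Write $[x]=\max(-1,\min(1,x))$. Maximizing over the spin of each child gives

$$x=h-\sum_{\text{children }c}[x_c],\qquad E_\tau=\tfrac12(E^++E^-)+|x|.$$

The functions $E^\pm$ are convex. It is therefore enough to find a tree with $x=q(h-r)$ near $r$.

Let $r$ be nonintegral, and write $r=n+g_0$ with $n=\lfloor r\rfloor$ and $g_0=p'/q\in(0,1)$. Take $h$ close to $r$, and put $g=h-n\in(0,1)$.

We build a skeleton tree and attach $n$ extra leaves to each of its vertices. Each extra leaf has $[x]=1$, so on the skeleton the recursion becomes $x=g-\sum_c[x_c]$.

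A single skeleton vertex has value $g$. Consider a root whose children are one such vertex and the roots of trees with values $x_1,\dots,x_j$. Its value is $-\sum_i[x_i]$. This provides two operations:

- the negation $x\mapsto-[x]$, using two new vertices;
- the truncated sum $(x,x')\mapsto\big[[x]+[x']\big]$, using four new vertices.

All skeleton degrees remain at most four.

Let $\ell=\lfloor q/p'\rfloor+1$, so that $\ell g>1$ near $r$. Summing $\ell$ copies of $g$ and negating the result produces the constant $-1$, using at most $5\ell$ vertices.

Now start from $g$. If the current value at $h=r$ is positive, add a fresh copy of $-1$. If it is negative, add a fresh copy of $g$. Stop when it is zero.

At $h=r$, every value in this sequence has the form $jg_0-k$ and lies in $(-1,g_0]$. Hence none of these sums is truncated for $h$ near $r$. The index $j$ increases at least every second step. The value is not an integer for $1\le j<q$, and for $j=q$ it is an integer in $(-1,g_0]$, hence zero. The procedure therefore ends with

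$$x=qg-p'=q(h-r),$$

having used $q$ copies of $g$ and $p'$ copies of $-1$.

The skeleton has at most $q+5\ell p'+4(q+p')\le19q$ vertices. Restoring the extra leaves gives the stated bounds on size and degree. ∎

## Appendix B: Location of the molecular field

We prove Lemma 5. Put $x_1=K_2a\omega/C$, where $K_2$ is a large absolute constant. We claim that, with probability tending to one as $N\to\infty$, every set $A$ of size $xN$ with $x_1\le x\le1/2$ satisfies

$$\mathrm{cut}(A)-Bx(1-x)N\le-\omega xN/2\qquad\text{for all }B\in I. \tag{16}$$

For large $C$, there are at most $(e/x)^{xN}\le C^{xN}$ sets of each such size.

**Large sets.** Let $C^{-1/4}\le x\le1/2$. The cut is binomial with mean $Cx(1-x)N$. The Chernoff bound gives

$$\mathbb P\Big(\mathrm{cut}(A)\ge\big(C+0.9\sqrt{C\log C}\big)x(1-x)N\Big)\le e^{-0.4\,x(1-x)N\log C}.$$

The binary entropy of $x$ is at most $x(1-x)(\log(1/x)+3)$, which is at most $x(1-x)(\frac14\log C+3)$. A union bound therefore applies. Since $B-C\ge0.95\sqrt{C\log C}$, this proves (16) for these sets.

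**Small sets.** Let $x_1\le x\le C^{-1/4}$. The number $e(A)$ of edges inside $A$ is binomial with mean $Cx^2N/2-O(1)$. It falls below its mean by $2xN\sqrt{Cx\log C}$ with probability at most $C^{-4xN}$. Moreover, $\sqrt{Cx\log C}=o(\omega)$ as $C\to\infty$. With probability tending to one, all these sets therefore satisfy

$$2e(A)\ge Cx^2N-o(\omega)\,xN.$$

We have $\mathrm{cut}(A)=\sum_{i\in A}\deg i-2e(A)$ and $\deg i-B\le(\deg i-d_*+\omega)_+-\omega$. Hence

$$\mathrm{cut}(A)-Bx(1-x)N\le-\omega xN+\sum_{i=1}^N(\deg i-d_*+\omega)_++(B-C)x^2N+o(\omega)\,xN.$$

By the law of large numbers for the degrees and (10), the sum is at most $Ka\omega^2N/C$ with probability tending to one. This is at most $\omega xN/4$ if $K_2$ is large. Also $(B-C)x=o(\omega)$. This proves (16).

By (2) and (16), reversing any of these sets costs at least $\omega xN$. Since $\beta\ge1$ and $\omega\gg\log C$, the total weight of these configurations, relative to the aligned state, tends to zero. By spin reversal symmetry, the Gibbs probability that $|M|/N\le1-2x_1$ tends to zero for every $B\in I$.

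Integrating the finite-$N$ derivative of the pressure shows that every difference quotient of $P_T$ on $I$ is at least $(1-2x_1)^2/2$. Lemma 1(i) then gives $m_-(B)\ge1-2x_1$. ∎
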